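# Gradual SDN Upgrades With Complementary Routers: Tight Approximations Under Falling Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a hybrid software-defined network (SDN), an alternative route becomes usable only after a whole group of routers has been upgraded. This complementarity makes budgeted upgrading at least as hard as finding dense subgraphs. We show that falling prices can remove the obstacle. Suppose that in each period of an unbounded horizon, all prices are multiplied by $\beta<1$ and all benefits by $\delta<1$. If $\beta\le\delta$, traffic engineering flexibility can be approximated within $\delta-\epsilon$ under a hard budget, for arbitrary groups and router costs. Assuming the Small-Set Expansion Hypothesis and P $\ne$ NP, no ratio above $\delta$ is possible, and no constant ratio is possible if $\beta>\delta$. More generally, let all routers follow one efficiently computable price curve, and let the benefit be a fixed monotone function, weighted by period, in which each path has at most $k-1$ known substitutes. We give a formula for the best ratio of value-oracle algorithms. Its optimality is unconditional for $k=1$, and assumes the Unique Games Conjecture and NP $\not\subseteq$ BPP for $k\ge2$. The method also gives a guarantee for link utilization over candidate paths, an additive guarantee for finite horizons with router-specific falling prices, and an upgrade order that depends on neither the budget nor the price curve.

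**Index Terms**—Software defined networks, gradual deployment, traffic engineering, approximation algorithms.

## I. INTRODUCTION

### Motivation

An Internet Service Provider (ISP) that migrates to SDN on a limited budget must decide which routers to upgrade and when. Poularakis, Iosifidis, Smaragdakis and Tassiulas [1] formalized these questions for two objectives. The first is the volume of traffic that meets an SDN router. It is submodular, and they approximate it within $1-1/e-\epsilon$. The second is *traffic engineering (TE) flexibility*, the weighted number of alternative paths that the upgrades enable.

The second objective is much harder, because a path is enabled only when *all* of its key routers are upgraded. Routers are then complements. The ratio obtained in [1] is $1/(2D^++3)$, where the supermodular degree $D^+$ can grow with the size of the network. That result also needs uniform costs, under which there is no reason to postpone an upgrade. Progress seems unlikely at first. With a single period the problem contains the densest subgraph problem with a size bound, which is almost polynomially hard to approximate under the Exponential Time Hypothesis [6].

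However, time changes the problem. Consider a detour that needs four routers priced at 100 each, and a budget of 150. Today the budget buys nothing useful. If prices drop by 40% a year, the four routers cost 144 after two years. A shortage of money has become a delay. We show that this effect can be exploited even when the groups overlap arbitrarily, and we determine how much it is worth.

### Methodology and Contributions

We divide the budget among the routers and upgrade each one as soon as its share covers its price. The value of the resulting schedule is not concave in the shares. Still, sorting the routers at the current shares produces a concave function that bounds *every* schedule from above. The gap between this function and the current schedule depends on the price curve and on how many *substitutes* a path has. Complements play no role.

Our contributions are as follows. All but the fourth assume a common price curve and a benefit that varies over time only by a scalar weight.

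- *TE flexibility.* For geometric prices and weights over an unbounded horizon, the approximation threshold is exactly $\delta$ if $\beta\le\delta$, and zero if $\beta>\delta$. The hardness assumes the Small-Set Expansion Hypothesis (Theorem 1, Corollary 1).
- *General benefits and price curves.* With at most $k-1$ substitutes per path, the threshold for value-oracle algorithms is the quantity $\rho_k$ in (2). For $k\ge2$ the hardness assumes the Unique Games Conjecture (Theorems 2 and 3).
- *Link utilization.* With $r$ candidate paths per flow and $\beta\le\delta$, the inverse of the maximum link utilization can be approximated within $\Omega(\delta r^{-\gamma})$, where $\gamma=\ln\delta/\ln\beta$. The exponent is optimal under the same conjecture (Theorem 4).
- *Router-specific prices.* In the finite-horizon model of [1], if every price falls at least geometrically and benefits do not decrease, we lose only a bounded number of periods of full-network benefit. The bound does not depend on the horizon or the network size (Theorem 5).
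- *One upgrade order.* A single ranking of the routers serves all budgets and price curves, at the cost of replacing $k$ by $4k$ (Theorem 6).

Section II gives the model. Sections III and IV prove the lower and upper bounds. Sections V–VII treat the three extensions, Section VIII discusses related work, and Section IX concludes.

## II. MODEL AND PROBLEM FORMULATION

The network has a set $\mathcal N$ of $N$ nodes, and the periods are $t=0,1,2,\dots$. Upgrading node $n$ in period $t$ costs $b_{tn}>0$. A *schedule* upgrades each node at most once and spends at most a budget $B>0$. Let $S_t$ be the set of nodes upgraded by period $t$. The ISP maximizes

$$J=\sum_t f_t(S_t),$$

where each $f_t$ is a nonnegative monotone set function. The optimum is denoted by OPT. For a vector $a$ and a set $A$, we write $a(A)=\sum_{n\in A}a(n)$.

**Markets.** Except in Section VI, we assume

$$b_{tn}=c_np_t,\qquad f_t=\omega_tf,\tag{1}$$

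where $1=p_0\ge p_1\ge\dots>0$, $\omega_t\ge0$ and $\sum_t\omega_t=1$. We call $(p,\omega)$ the *market* and regard it as fixed. For $u\ge0$, let

$$W(u)=\sum_{t:\,p_t\le u}\omega_t .$$

This is the weight of the periods that remain once the price level has reached $u$. The function $W$ is nondecreasing and right-continuous. Its least concave majorant $\widehat W$ on $[0,\infty)$ is nondecreasing and has $\widehat W(0)=0$. For real $k\ge1$, define

$$\rho_k=\inf_{u>0}\frac{W(u)}{\widehat W(ku)} .\tag{2}$$

Then $\rho_k\le1$, and concavity gives $\rho_k\le\rho_K\le(k/K)\rho_k$ for $1\le K\le k$.

The *geometric market* has $p_t=\beta^t$ and $\omega_t=(1-\delta)\delta^t$, with rational $\beta,\delta\in(0,1)$. Here $\delta$ is the discount factor net of traffic growth. We write $\gamma=\ln\delta/\ln\beta$.

**Lemma 1:** *In the geometric market with $\beta\le\delta$, we have $\rho_1=\delta$ and $\delta k^{-\gamma}\le\rho_k\le k^{-\gamma}$. If $\beta>\delta$, then $\rho_k=0$.*

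*Proof:* Since $W(u)=\delta^t$ on $[\beta^t,\beta^{t-1})$,

$$\delta\min\{1,u\}^\gamma\le W(u)\le\min\{1,u\}^\gamma .$$

Also $\widehat W(u)\ge\min\{1,u\}$. If $\gamma\le1$, the upper bound on $W$ is concave and therefore bounds $\widehat W$ too. This gives $\rho_k\ge\delta k^{-\gamma}$. Taking $u=1/k$ gives $\rho_k\le k^{-\gamma}$, and letting $u\uparrow1$ gives $\rho_1\le\delta$. If $\gamma>1$, the ratio in (2) is at most $u^{\gamma-1}$ for $u\le1$, which tends to zero with $u$. ∎

**Benefits.** There is a set $\mathcal P$ of alternative paths. As in [1]–[3], each path $j$ has a nonempty *key set* $s_j\subseteq\mathcal N$, which is part of the input. The benefit is

$$f(S)=F(\{j:s_j\subseteq S\})\tag{3}$$

for a nonnegative monotone function $F$ on sets of paths. TE flexibility maximization (the *TEFM problem*) is the case $F(A)=\sum_{j\in A}w_j$ with $w_j\ge0$.

**Definition 1:** Path $j'\neq j$ is a *substitute* of path $j$ if, for some $A$ containing neither,

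$$F(A\cup\{j,j'\})-F(A\cup\{j'\})<F(A\cup\{j\})-F(A).$$

In TEFM no path has a substitute. As a second example, let each flow have at most $k$ candidate paths and earn any monotone function of those that are enabled, such as its survival probability or its best delay saving. If $F$ is the sum over flows, each path has at most $k-1$ substitutes.

Our algorithm needs only the following weaker property.

**Definition 2:** Consider an ordering $n_1,\dots,n_N$ with prefixes $P_i=\{n_1,\dots,n_i\}$ and increments $m_i=f(P_i)-f(P_{i-1})$. A *$k$-certificate of accuracy $\alpha\in(0,1]$* consists of nonnegative vectors $a_1,\dots,a_N$ such that $a_i$ vanishes on $P_{i-1}$, $a_i(\mathcal N)\le k$, and

$$\alpha f(A)\le f(\emptyset)+\sum_i m_i\min\{1,a_i(A)\}\quad\text{for all }A\subseteq\mathcal N.\tag{4}$$

The function $f$ has *width* $k\ge1$ if every ordering has a $k$-certificate. Unless stated otherwise, $\alpha=1$. The same definition applies to $F$.

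**Lemma 2:** *(a) If each path has at most $k-1$ substitutes, then $F$ has width $k$. (b) If $F$ has width $k$ with accuracy $\alpha$, then so does $f$. The certificates are computable in polynomial time, from the substitute lists in (a), and from values and certificates of $F$ in (b).*

*Proof:* (a) Take an ordering $j_1,j_2,\dots$ of the paths, with prefixes $P_i$ and increments $m_i$. Let $a_i$ be the indicator of the set consisting of $j_i$ and its substitutes outside $P_{i-1}$. For any $A$,

$$F(\mathcal P)-F(A)=\sum_i\big[F(A\cup P_i)-F(A\cup P_{i-1})\big].$$

Every term is nonnegative. If $a_i(A)=0$, then $A\setminus P_{i-1}$ contains neither $j_i$ nor a substitute of $j_i$. Adding its elements to $P_{i-1}$ one at a time cannot lower the marginal value of $j_i$, so the $i$th term is at least $m_i$. Since $F(\mathcal P)=F(\emptyset)+\sum_im_i$, inequality (4) follows.

(b) Given an ordering of the nodes, let $\nu(j)$ be the last node of $s_j$. Order the paths by the position of $\nu(j)$, and let $m'_j$ and $a'_j$ be the increments and certificate of $F$. Define

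$$\tilde a_j(n)=\sum_{j':\,\nu(j')=n}a'_j(j').$$

If $\nu(j)=n_i$, then $\tilde a_j$ vanishes on $P_{i-1}$ and has total mass at most $k$. A path $j'$ enabled by $A$ has $\nu(j')\in A$, so the $a'_j$-mass of the enabled paths is at most $\tilde a_j(A)$. Moreover, $m_i=\sum_{j:\nu(j)=n_i}m'_j$.

Let $a_i$ be the average of the vectors $\tilde a_j$ with $\nu(j)=n_i$, weighted by $m'_j$, or zero if $m_i=0$. Concavity of $\min\{1,\cdot\}$ gives (4). ∎

## III. COMPLEXITY ANALYSIS

We begin with explicitly given TEFM instances. The *Small-Set Expansion Hypothesis* (SSEH) [7] states that for every $\eta>0$ there is $\mu>0$ for which the following cases are NP-hard to distinguish. The input is a $d$-regular graph $(V,E)$, and $s=\mu|V|$.

- YES: some set of $s$ vertices spans at least $(1-\eta)ds/2$ edges.
- NO: every set of $s$ vertices spans at most $\eta ds/2$ edges.

**Theorem 1:** *Assume SSEH, and consider TEFM in a geometric market with all $c_n=1$.*

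*(a) For every $\epsilon>0$, achieving ratio $\delta+\epsilon$ is NP-hard.*

*(b) If $\beta>\delta$, achieving any constant ratio is NP-hard, even when all key sets have two nodes.*

*Proof:* We may assume $s\ge2$. In the NO case, for every $L\ge1$,

$$\text{a set of at most }Ls\text{ vertices spans at most }L^2\eta ds\text{ edges.}\tag{5}$$

For sets of at most $s$ vertices this is immediate. For a larger set, a random subset of size $s$ retains each edge with probability at least $1/(2L^2)$, which gives (5).

(a) Fix a large $L$, and put $\eta=1/(5L^2)$ and $q=\lceil(1-\eta)ds/2\rceil$. By (5), any $q$ edges of a NO instance touch more than $Ls$ vertices. In particular $\mu<1/L$, since otherwise there would be no NO instances.

The network nodes are the *edges* of the graph, and $B=|E|-q$. Let $z=\lceil1/(\mu\sqrt L)\rceil$, a constant. For every $z$-tuple of vertices, create a path of weight $|V|^{-z}$ whose key set consists of all edges touching the tuple. Then $f(S)$ is the $z$th power of the fraction of vertices whose incident edges all lie in $S$.

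In the YES case, upgrade everything at $t=0$ except $q$ edges inside the dense set. This gives $J\ge(1-\mu)^z\ge1-2/\sqrt L$. In the NO case, $S_0$ omits at least $q$ edges, so $f(S_0)\le(1-L\mu)^z\le e^{-\sqrt L}$. The later periods have total weight $\delta$, so $J\le\delta+e^{-\sqrt L}$. The ratio of the two bounds tends to $\delta$ as $L$ grows.

(b) Now the nodes are the vertices, each edge is the key set of a path of weight one, and $B=s$. In the YES case, $\mathrm{OPT}\ge(1-\eta)ds/2$. Every schedule has $|S_t|\le s\beta^{-t}$. In the NO case, (5) and regularity therefore give

$$J\le ds\sum_t\omega_t\min\{\eta\beta^{-2t},\ \beta^{-t}\}.$$

Since $\delta<\beta$, the series $\sum_t\omega_t\beta^{-t}$ converges. By dominated convergence, the displayed sum tends to zero with $\eta$. ∎

We next treat every market and every $k$. A *value-oracle algorithm* receives the costs, budget, key sets and substitute lists, and accesses $F$ by evaluating it.

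**Theorem 2:** *Fix a market, an integer $k\ge1$ and $\rho>\rho_k$. Consider instances with all $c_n=1$ and at most $k-1$ substitutes per path. No polynomial-time value-oracle algorithm achieves ratio $\rho$ with probability at least $1/2$. For $k=1$ this is unconditional. For $k\ge2$ it assumes the Unique Games Conjecture and NP $\not\subseteq$ BPP.*

We use the theorem of Khot and Regev [8]: under that conjecture, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within any constant $K<k$. We combine it with a hidden-set function in the style of Svitkina and Fleischer [9].

Fix rationals $x\in[0,1]$ and $\eta\in(0,1)$. For $Z,R\subseteq[M]$ with $|R|=xM$, define

$$h_0(Z)=\frac{\max\{0,\ |Z|-(1-\eta)M\}}{\eta M},$$

$$h_R(Z)=\max\Big\{h_0(Z),\ \frac{|Z\cap R|-(1-\eta)xM-\eta^2M}{\eta M}\Big\}.$$

**Lemma 3:** *Both functions are monotone and supermodular, and equal $1$ on $[M]$. Also $h_R(R)\ge x-\eta$. For fixed $Z$ and uniformly random $R$,*

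$$\Pr[h_R(Z)\ne h_0(Z)]\le e^{-2\eta^4M}.$$

*Proof:* We can write $\eta Mh_R(Z)=\max\{0,|Z\cap R|+\psi(|Z\setminus R|)\}$ with $\psi$ convex and nondecreasing. A convex nondecreasing function of a monotone supermodular function is again monotone and supermodular. This proves the first claim for both functions, and the stated values follow by substitution.

Since $\max\{0,y\}\ge xy$ for all real $y$, the two functions can differ only if $|Z\cap R|>x|Z|+\eta^2M$. Hoeffding's inequality for sampling without replacement [10] bounds the probability of this event as claimed. ∎

*Proof of Theorem 2:* Suppose that such an algorithm exists.

*Parameters.* Choose a rational $K\in[1,k]$ with $\rho_K<\rho$, taking $K<k$ if $k\ge2$. Some $u_0>0$ then has $W(u_0)<\rho\widehat W(Ku_0)$. The concave majorant is a supremum over two-point averages. Hence there are $0\le y_0\le y_1$ and $x\in[0,1]$ such that $xy_1+(1-x)y_0=Ku_0$ and

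$$Q:=xW(y_1)+(1-x)W(y_0)>W(u_0)/\rho .$$

By right-continuity, some rational $u>u_0$ still has $W(u)<\rho Q$. After perturbing $x$ to a rational number, we can choose a small rational $\eta>0$ such that

$$xy_1+(1-x)y_0\le(1-\eta)Ku,\qquad W(u)<\rho(Q-\eta).\tag{6}$$

*Instances.* Let $G$ be a $k$-uniform hypergraph with minimum cover size $\kappa\ge1$. We may assume that $\kappa$ is known, by trying all values. For $k=1$, let $G$ be one vertex with one hyperedge. Take a large $M$, at least the size of $G$ and polynomial in it, with $xM$ integral. The nodes are the vertices of $M$ disjoint copies of $G$, and

$$B=(1-\eta)Ku\kappa M .$$

Each hyperedge has $k$ paths, one for each of its vertices, with that vertex as key set. A hyperedge is *served* if one of its paths is present. A copy is *complete* if all its hyperedges are served. Let $F_0$ and $F_R$ be $h_0$ and $h_R$ applied to the set of complete copies.

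The map from served hyperedges to complete copies is monotone and preserves intersections. So $F_0$ and $F_R$ are supermodular as functions of the served hyperedges. The substitutes of a path are therefore among the other $k-1$ paths of its hyperedge, and we supply these lists in every instance.

*The optimum for $F_R$.* Buy a minimum cover of each copy in $R$ once $p_t\le y_1$, and of each other copy once $p_t\le y_0$. By (6) this is feasible. Its value is at least

$$W(y_0)+(x-\eta)\big(W(y_1)-W(y_0)\big)\ge Q-\eta .$$

*Extracting a cover.* Fix the random bits of the algorithm and run it on $F_0$. It makes polynomially many queries, and its schedule contains at most $N+1$ distinct sets. By Lemma 3, with probability $1-o(1)$ over $R$, the functions $F_R$ and $F_0$ agree on all of these. In that event the run on $F_R$ is identical and its output has the same value.

Averaging over the random bits, the run on $F_0$ therefore attains $J\ge\rho(Q-\eta)>W(u)$ with probability at least $1/2-o(1)$. Since $h_0\le1$, some period with $p_t>u$ then has positive benefit. In that period more than $(1-\eta)M$ copies are complete, while

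$$|S_t|<B/u=(1-\eta)K\kappa M.$$

So $S_t$ covers some copy with fewer than $K\kappa$ vertices. For $k=1$ we have $K=1$, and this is impossible. For $k\ge2$ it is a randomized $K$-approximation for vertex cover with $K<k$, contradicting [8]. ∎

## IV. TIGHT APPROXIMATIONS

We now match Theorem 2. We assume that the market is *efficiently computable*: given $u>0$, we can find in polynomial time $\widehat W(u)$, a supergradient there, and the first period with $p_t\le u$, if there is one. This holds in the geometric market with $\beta\le\delta$, where $\widehat W$ interpolates linearly between the points $(\beta^t,\delta^t)$.

**Theorem 3:** *Let $f$ have width $k$ with accuracy $\alpha$, and suppose that its values and certificates are available. In every efficiently computable market, a feasible schedule with*

$$J\ge(1-\epsilon)\,\alpha\rho_k\,\mathrm{OPT}$$

*can be found deterministically in time polynomial in the input size and $1/\epsilon$.*

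An *allotment* is a vector $v\ge0$ with $\sum_nv_n=B$. Its schedule upgrades $n$ in the first period with $b_{tn}\le v_n$, if there is one. This schedule is feasible, and we denote its value by $J(v)$. Conversely, the payments of any feasible schedule can be padded to an allotment that upgrades no node later. So $\mathrm{OPT}=\sup_vJ(v)$.

The proof has two parts. The first is a supergradient ascent in which the objective may change at every step. Suppose that each positive allotment $v$ comes with a nonnegative, nondecreasing, concave function $U^v$ on $\mathbb R_{\ge0}^{\mathcal N}$, called its *surrogate*. In Algorithm 1 and the proof of Lemma 4, money is scaled so that $B=1$.

**Algorithm 1** Allotment Ascent With Input $\epsilon\in(0,1/3)$

1. Set $X\leftarrow\{v:\sum_nv_n=1,\ v_n\ge\epsilon/N\ \forall n\}$ and $v\leftarrow(1/N,\dots,1/N)$.
2. Repeat $\lceil2N^2/\epsilon^4\rceil$ times:
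   - Record $v$ and $U^v(v)$. If $U^v(v)=0$, go to step 3.
   - Let $\bar g$ be a supergradient of $U^v$ at $v$, divided by $U^v(v)$.
   - Round each entry of $\bar g$ down to a multiple of $\epsilon$, obtaining $g$.
   - Replace $v$ by the Euclidean projection of $v+(\epsilon^3/N^2)g$ onto $X$.
3. Return the recorded $v$ with the largest $U^v(v)$.

**Lemma 4:** *Suppose that an allotment $v^*$ satisfies $U^v(v^*)\ge\Lambda\ge0$ for all $v$. Then the returned allotment has $U^v(v)\ge(1-3\epsilon)\Lambda$.*

*Proof:* A nonnegative concave function that vanishes at an interior point is identically zero. So an early exit implies $\Lambda=0$, and we may assume there is none.

Monotonicity gives $\bar g\ge0$. The inequality $0\le U^v(0)\le U^v(v)(1-\bar g\cdot v)$ gives $\bar g\cdot v\le1$. Since $v\in X$, it follows that $\|g\|_2\le\|\bar g\|_1\le N/\epsilon$.

Let $v^\circ=(1-\epsilon)v^*+(\epsilon/N)\mathbf 1\in X$. By concavity and nonnegativity,

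$$(1-\epsilon)\Lambda\le U^v(v^\circ)\le U^v(v)\big(1+\epsilon+g\cdot(v^\circ-v)\big).$$

Any round with $g\cdot(v^\circ-v)\le\epsilon$ therefore proves the lemma. Projection does not increase the distance to $v^\circ$. So in any other round, $\|v-v^\circ\|_2^2$ decreases by more than

$$2\cdot\frac{\epsilon^3}{N^2}\cdot\epsilon-\frac{\epsilon^6}{N^4}\cdot\frac{N^2}{\epsilon^2}=\frac{\epsilon^4}{N^2}.$$

The squared distance is initially at most $2$, so this cannot happen in every round. ∎

The iterates have polynomial bit length, because $g$ is rounded and each projection multiplies their common denominator by at most $N$.

The second part is the choice of surrogate. Given $v$, put $u_n=v_n/c_n$ and order the nodes by nonincreasing $u_n$. Let $m_i$ and $a_i$ be the increments and certificate of this ordering. Every set $S_t=\{n:u_n\ge p_t\}$ is a prefix, so

$$J(v)=f(\emptyset)+\sum_im_iW(u_{n_i}).\tag{7}$$

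Writing $u'_n=v'_n/c_n$, define

$$U^v(v')=f(\emptyset)+\sum_im_i\widehat W(a_i\cdot u').$$

This function is nonnegative, nondecreasing and concave.

**Lemma 5:** *For all allotments $v,v'$, we have $U^v(v')\ge\alpha J(v')$ and $J(v)\ge\rho_kU^v(v)$.*

*Proof:* For $p>0$, let

$$q_i(p)=\min\{1,\ a_i(\{n:u'_n\ge p\})\}.$$

Applying (4) in every period of the schedule of $v'$ gives

$$\alpha J(v')\le f(\emptyset)+\sum_im_i\sum_t\omega_tq_i(p_t).$$

The function $q_i$ is a nonincreasing, left-continuous step function with values in $[0,1]$, and it vanishes for large $p$. Hence $q_i(p)=\Pr[Y_i\ge p]$ for a nonnegative random variable $Y_i$, and

$$\mathbb EY_i=\int_0^\infty q_i(p)\,dp\le a_i\cdot u'.$$

By Jensen's inequality,

$$\sum_t\omega_tq_i(p_t)=\mathbb E\,W(Y_i)\le\widehat W(\mathbb EY_i)\le\widehat W(a_i\cdot u').$$

This proves the first claim.

For the second, $a_i$ has mass at most $k$ and is supported on nodes with $u_n\le u_{n_i}$. Thus

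$$U^v(v)\le f(\emptyset)+\sum_im_i\widehat W(ku_{n_i}).\tag{8}$$

Comparing (7) and (8) term by term, using (2), completes the proof. ∎

*Proof of Theorem 3:* Run Algorithm 1 with parameter $\epsilon/3$. By Lemma 5, Lemma 4 applies to every allotment $v^*$ with $\Lambda=\alpha J(v^*)$. The output therefore satisfies $J(v)\ge\rho_kU^v(v)\ge(1-\epsilon)\alpha\rho_k\mathrm{OPT}$. ∎

**Corollary 1:** *In the geometric market with $\beta\le\delta$, TEFM has a $(\delta-\epsilon)$-approximation for arbitrary key sets, weights and costs $c_n$. With at most $k-1$ known substitutes per path, the ratio is $\delta k^{-\gamma}-\epsilon$. Up to a further $\epsilon$, these ratios also hold when the horizon ends at any period*

$$T\ge\log_{1/\beta}\big(c(\mathcal N)/B\big)+\log_{1/\delta}(1/\epsilon).$$

*Proof:* The first two claims follow from Lemmas 1 and 2 and Theorem 3. For the last, assume $B<c(\mathcal N)$, since otherwise every node is upgraded at once. The allotment proportional to $c$ shows that the unbounded-horizon optimum is at least $\delta(B/c(\mathcal N))^\gamma f(\mathcal N)$. Dropping the periods after $T$ loses at most $\delta^{T+1}f(\mathcal N)$, which is at most $\epsilon$ times that optimum. ∎

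For illustration, take the 40% annual price drop used in [1], and $\delta=0.9$. The guarantee is then arbitrarily close to 90% for TEFM. It exceeds 67% for any sum of monotone per-flow benefits with four candidate paths per flow.

Allotments also let an ISP pursue two objectives at once. Let $v$ be our output, and let $v'$ be any allotment chosen for another monotone benefit, such as programmable traffic. The allotment $(v+v')/2$ dominates both $v/2$ and $v'/2$. By (7) and (8), it achieves ratio $(1-\epsilon)\alpha\rho_{2k}$ for $f$ and retains a fraction $\rho_2$ of the value of $v'$ for the other benefit.

## V. OPTIMIZING THE LINK UTILIZATION

Counting paths is a proxy for the ability to avoid congestion. We now optimize that ability directly. Every link $e$ has a positive capacity. Every flow $\phi$ has a rate $\lambda_\phi>0$, a legacy path, and at most $r$ alternative paths. It may be split among its legacy path and its enabled alternatives.

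Let $F(A)$ be the largest factor by which all rates can be multiplied and still be routed when the paths in $A$ are enabled. This is the inverse of the smallest achievable maximum link utilization.

**Theorem 4:** *For this benefit, in the geometric market with $\beta\le\delta$, there is a polynomial-time algorithm with ratio $(1-\epsilon)\delta r^{-\gamma}/4$. For fixed $r\ge2$, achieving any constant ratio above $r^{-\gamma}$ is NP-hard under the Unique Games Conjecture.*

Here a path can have many substitutes, because flows compete for links. We obtain certificates from linear programming duality instead.

**Lemma 6:** *For every rational $\eta\in(0,1)$, $F$ has width $r/\eta$ with accuracy $1-\eta$, and its certificates are computable in polynomial time.*

*Proof:* Duality for concurrent flow [19] gives

$$\frac1{F(A)}=\max_\ell\sum_\phi\lambda_\phi\,\mathrm{dist}_\ell(\phi,A).\tag{9}$$

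The maximum is over link lengths $\ell\ge0$ with $\sum_e\mathrm{cap}(e)\ell_e=1$. The quantity $\mathrm{dist}_\ell(\phi,A)$ is the length of the shortest path available to $\phi$.

Fix an ordering of the paths, with prefixes $P_i$. For each $i$, take a maximizer $\ell$ for $P_{i-1}$ and put

$$\pi_\phi=F(P_{i-1})\lambda_\phi\,\mathrm{dist}_\ell(\phi,P_{i-1}).$$

These numbers sum to one. Give each alternative path of $\phi$ outside $P_{i-1}$ the weight $\pi_\phi/\eta$ in $a_i$. The total weight is at most $r/\eta$.

Suppose $a_i(A)<1$. The flows that have a path in $A\setminus P_{i-1}$ then have $\pi$-mass less than $\eta$. For every other flow, $\mathrm{dist}_\ell(\phi,A)\ge\mathrm{dist}_\ell(\phi,P_{i-1})$. So (9) gives $(1-\eta)F(A)\le F(P_{i-1})$.

Apply this to the first $i$ with $a_i(A)<1$. The right side of (4) is at least $F(\emptyset)+\sum_{i'<i}m_{i'}=F(P_{i-1})$, so (4) holds. If there is no such $i$, the right side equals $F(\mathcal P)\ge F(A)$. ∎

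*Proof of Theorem 4:* Take $\eta=1/2$. Lemmas 1, 2(b) and 6 and Theorem 3 give ratio $(1-\epsilon)\delta(2r)^{-\gamma}/2$, which suffices because $\gamma\le1$.

For the hardness, take an $r$-uniform hypergraph with minimum cover size $\kappa$. Its vertices are the nodes, with $c_n=1$ and $B=\kappa$. Each hyperedge is a unit flow on its own links. The flow has a legacy path of small capacity $\xi$. For each vertex of the hyperedge, it has an alternative path of capacity one with that vertex as key set. All paths of the flow share one link of capacity one.

Then $f(S)=1$ if $S$ is a vertex cover and $f(S)=\xi$ otherwise, so $\mathrm{OPT}=1$. If the first cover $S_t$ of a schedule has at least $K\kappa$ nodes, then $\beta^t\le1/K$, and

$$J\le\xi+\delta^t\le\xi+K^{-\gamma}.$$

Choose $\xi$ small and $K<r$ close to $r$. A ratio above $r^{-\gamma}$ would then produce a cover with fewer than $K\kappa$ vertices, which is hard by [8]. ∎

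## VI. ROUTER-SPECIFIC PRICES AND FINITE HORIZONS

We now drop (1) and use the model of [1]. The periods are $0,\dots,T$, each node has its own prices, and each period has its own benefit function. A fixed finite horizon has $\rho_k=0$, so Theorem 2 rules out a constant ratio in the value-oracle model. We prove an additive bound instead.

**Theorem 5:** *Suppose that $b_{t+1,n}\le\beta b_{tn}$ for some $\beta<1$, that $f_t\le f_{t+1}$ pointwise, and that every $f_t$ has width $k$ with available values and certificates. In time polynomial in the input size and $1/\epsilon$, we can find a feasible schedule with*

$$J\ge\mathrm{OPT}-(\Delta+\epsilon)f_T(\mathcal N),\qquad \Delta=\sum_{s\ge0}\min\{1,k\beta^s\}\le1+\frac{1+\ln k}{\ln(1/\beta)} .$$

*For TEFM, $\Delta=1/(1-\beta)$.*

*Proof:* Given an allotment $v$, let $\tau_n$ be the upgrade period of node $n$, with $\tau_n=T+1$ if it is never upgraded. Write $S_t=\{n:\tau_n\le t\}$ also for $t>T$. Order the nodes by nondecreasing $\tau_n$, and let $m_{ti}$ and $a_{ti}$ be the increments and certificate of $f_t$. Use the surrogate

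$$U^v(v')=\sum_{t=0}^T\Big[f_t(\emptyset)+\sum_im_{ti}\min\Big\{1,\sum_na_{ti}(n)\frac{v'_n}{b_{tn}}\Big\}\Big].$$

A node that $v'$ upgrades by period $t$ has $v'_n\ge b_{tn}$. So (4) gives $U^v(v')\ge J(v')$. Run Algorithm 1 with parameter $\epsilon/(3(T+1))$. Since $\mathrm{OPT}\le(T+1)f_T(\mathcal N)$, its output satisfies

$$U^v(v)\ge\mathrm{OPT}-\epsilon f_T(\mathcal N).$$

Let $D$ be a random positive integer with $\Pr[D\ge s]=\min\{1,k\beta^{s-1}\}$, so that $\mathbb ED=\Delta$. Consider the term $(t,i)$ of $U^v(v)$, and let $\tau=\tau_{n_i}$. If $\tau>t$, every node in the support of $a_{ti}$ has

$$v_n<b_{\tau-1,n}\le\beta^{\tau-1-t}b_{tn}.$$

The minimum in this term is therefore at most $\Pr[\tau\le t+D]$. If $\tau\le t$, that probability is one and the same bound holds. Each $S_{t+D}$ is a prefix of the ordering, so

$$U^v(v)\le\mathbb E\sum_{t=0}^Tf_t(S_{t+D}).$$

For $t+D\le T$ we have $f_t(S_{t+D})\le f_{t+D}(S_{t+D})$, and these terms sum to at most $J(v)$. At most $D$ terms remain, each at most $f_T(\mathcal N)$. Hence $U^v(v)\le J(v)+\Delta f_T(\mathcal N)$.

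Finally, $\Delta\le1+\int_0^\infty\min\{1,k\beta^y\}\,dy$, which is the stated bound. ∎

The bound is informative only when the horizon is long compared with $\Delta$. The price decline is essential. With constant prices, the instances of Theorem 1(a) force a loss of almost all $T+1$ periods under SSEH.

## VII. ONE UPGRADE ORDER FOR ALL BUDGETS AND MARKETS

We return to (1). An ISP may have to rank its routers before it knows its budget or future prices. The next result shows that the order of the upgrades can be chosen separately from their timing.

**Theorem 6:** *Let $f$ have width $k$ with accuracy $\alpha$, and suppose that its values and certificates are available. From $f$, $c$ and $\epsilon$ alone, we can compute in polynomial time a ranking of the nodes with the following property. For every budget and every market, some feasible schedule that follows the ranking has $J\ge(1-\epsilon)\alpha\rho_{4k}\mathrm{OPT}$.*

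*Proof:* Put $\epsilon'=\epsilon/4$, $\alpha'=(1-3\epsilon')\alpha$ and $K=4(1+\epsilon')k$. Let $c_{\min}$ be the smallest $c_n$.

*Candidate sets.* For each $y=c_{\min}(1+\epsilon')^j$, $j\ge0$, up to the first that reaches $c(\mathcal N)$, run Algorithm 1 with budget $y$ and parameter $\epsilon'$. Use the surrogate of Section IV with $\min\{1,\cdot\}$ in place of $\widehat W$. By (4) and Lemma 4, the output has $U^v(v)\ge\alpha'f(A)$ whenever $c(A)\le y$.

For $\theta$ uniform in $(0,1]$, let $C_\theta=\{n:ku_n\ge\theta\}$. As in (8), $U^v(v)\le\mathbb Ef(C_\theta)$. Also $\mathbb Ec(C_\theta)\le ky$. Collect all these sets, together with $\emptyset$, in a family $\mathcal C$ of polynomial size. For every $A$, some distribution on $\mathcal C$ then has expected value at least $\alpha'f(A)$ and expected cost at most $(1+\epsilon')kc(A)$.

*The ranking.* We use the doubling technique of incremental approximation [20]. For $j=0,1,\dots,\lceil\log_2(c(\mathcal N)/c_{\min})\rceil$, let $C_j$ be a most valuable member of $\mathcal C$ with cost at most $2^jc_{\min}$. Rank the nodes by the first $C_j$ that contains them, and put the remaining nodes last.

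For nonempty $C\in\mathcal C$, take the least $j$ with $c(C)\le2^jc_{\min}$. The prefix $C_0\cup\dots\cup C_j$ has value at least $f(C)$ and cost at most $4c(C)$. Let $V$ be the least nondecreasing concave function with $V(c(P))\ge f(P)$ for all prefixes $P$. Jensen's inequality gives

$$V(Kc(A))\ge\alpha'f(A)\quad\text{for all }A.\tag{10}$$

*The timing.* The breakpoints of $V$ are prefixes, and they cut the ranking into blocks. Let block $i$ have cost $\bar c_i$ and add value $\bar m_i$. Let $x_i(y)\in[0,1]$ be the fraction of block $i$ lying within the first $y$ units of cost. Then $V(y)=f(\emptyset)+\sum_i\bar m_ix_i(y)$.

Given a budget and a market, choose $u_1\ge u_2\ge\dots\ge0$ with $\sum_i\bar c_iu_i\le B$ to maximize the separable concave function

$$\Phi(u)=f(\emptyset)+\sum_i\bar m_i\widehat W(Ku_i).$$

Upgrade block $i$ once $p_t\le u_i$. This schedule is feasible, follows the ranking, and has $J\ge\rho_K\Phi(u)$.

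It remains to bound the maximum of $\Phi$. Take any allotment $v^*$, and let $A_p=\{n:v^*_n/c_n\ge p\}$. Define nonnegative random variables $Y_i$ by $\Pr[Y_i\ge p]=x_i(Kc(A_p))$ for $p>0$, and put $\tilde u_i=\mathbb EY_i/K$. These numbers are nonincreasing in $i$, and

$$\sum_i\bar c_i\tilde u_i\le\int_0^\infty c(A_p)\,dp=B.$$

By Jensen's inequality and (10),

$$\Phi(\tilde u)\ge f(\emptyset)+\sum_i\bar m_i\,\mathbb EW(Y_i)=\sum_t\omega_tV(Kc(A_{p_t}))\ge\alpha'J(v^*).$$

Thus $J\ge\alpha'\rho_K\mathrm{OPT}$. The theorem follows from $\rho_K\ge\rho_{4k}/(1+\epsilon')$. ∎

## VIII. RELATED WORK

Table I compares the guarantees for TEFM.

**TABLE I: GUARANTEES FOR TE FLEXIBILITY**

| Reference | Assumptions | Guarantee |
|---|---|---|
| [1] | Uniform costs | $1/(2D^++3)$ |
| Corollary 1 | Geometric market, $\beta\le\delta$ | $\delta-\epsilon$, tight under SSEH |
| Theorem 1(b) | Geometric market, $\beta>\delta$ | No constant under SSEH |
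| Theorem 5 | Finite horizon, $b_{t+1,n}\le\beta b_{tn}$, nondecreasing benefits | Loss of at most $1/(1-\beta)+\epsilon$ periods of full benefit |

**SDN Upgrading:** Key nodes and migration schedules were studied in [2], [3]. The budgeted multi-period model is that of [1]. Link utilization in hybrid networks was studied in [16], [17], and joint deployment and routing for throughput in [18]. These three works do not consider a schedule under changing prices. We do not improve the ratio of [1] for programmable traffic.

**Complementarity:** The supermodular degree is due to Feige and Izsak [4]. Feldman and Izsak [5] gave the algorithm used in [1], and showed under SSEH that monotone maximization with a cardinality constraint has no constant ratio. Theorem 1(b) carries this kind of hardness over to slowly falling prices. Chen, Teng and Zhang [24] introduced a broader measure of complementarity. Definition 1 is the mirror image of the definition in [4], since it counts substitutes and leaves complements unrestricted.

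**Convex Relaxations:** For $k=1$, inequality (4) is the greedy inequality of Edmonds [13], which underlies the Lovász extension [14]. Scaling a fractional solution by $k$ goes back to Hochbaum's covering algorithm [15]. The closest algorithmic work is that of El Halabi and Jegelka [12], who use sorted marginal values as approximate subgradients for non-submodular minimization. Their guarantee depends on a multiplicative bound on how much a marginal value can change, and it degenerates when one path can make another worthless. Lemma 4 uses the standard analysis of online gradient methods [11].

**Nested Solutions:** For supermodular benefits, the principal partition [22] gives nested sets that are optimal at certain budgets [23], which the user cannot choose. Happach, Hellerstein and Lidbetter [21] approximate min-sum ordering problems given an algorithm for maximum density. Their objective has neither prices nor a hard budget.

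## IX. CONCLUSION

When prices fall at least as fast as benefits are discounted, complementarity among routers no longer limits how well a long migration can be planned. What matters is the shape of the price curve and the number of substitutes per path. For a common price curve, the ratio $\rho_k$ captures both exactly, under the oracle and complexity assumptions of Theorem 2. For TE flexibility in a geometric market, the threshold under SSEH jumps from zero to $\delta$ at $\beta=\delta$.

Our results are worst-case bounds, and we have not evaluated the algorithm on traffic data. It remains open whether the factor $4$ in Theorem 6 can be removed, and what can be guaranteed for link utilization without a bounded list of candidate paths.
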